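# THE PRICE OF CONVEXITY IN SUBMODULAR SELECTION: CONCAVE RELAXATIONS, MINIMAX CURRICULA AND WARM STARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax curriculum learning (MCL) has a convex objective, but evaluating it requires submodular maximization, and the greedy surrogate used in its place is not convex. We determine what it costs to keep convexity. We first show that monotone submodular functions have no useful tractable concave relaxation. For choosing $k$ items from a pool, every concave relaxation that can be evaluated with polynomially many value queries has integrality gap $k^{1-o(1)}$, which matches the trivial linear relaxation. Likewise, no efficient algorithm whose value never drops when the pool grows does substantially better than choosing a single item. A polynomial gap persists for explicitly given functions unless NP = RP. For MCL, the best ratio of a tractable convex surrogate is exactly $1-\Omega\approx0.433$, where $\Omega e^{\Omega}=1$. We then show that a warm start removes this barrier. A polynomial-time teacher that remembers its answers can keep them all exactly consistent with one convex surrogate, losing a factor $1-1/e$ on diversity and no factor on hardness. For smooth losses, this solves MCL to that guarantee in $O(\epsilon^{-1/2})$ passes over the data, and at an accelerated linear rate under strong convexity.

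## 1 INTRODUCTION

In minimax curriculum learning (Zhou & Bilmes, 2018), a teacher selects training samples that are hard and diverse, and a student fits them. Given a set $V$ of $n$ samples with non-negative convex losses $L_i(w)$, each stage solves

$$\min_w g(w),\qquad g(w)\triangleq\max_{A\subseteq V,\,|A|=k}\ \sum_{i\in A}L_i(w)+F(A).\tag{1}$$

Here and throughout, $F$ is a normalized monotone submodular function, into which we absorb the diversity weight $\lambda$.

Zhou & Bilmes (2018) count the convexity of $g$ as an advantage over self-paced learning. Since $g$ is intractable, however, they minimize the value $\hat g(w)$ found by the greedy algorithm. This surrogate is only piecewise convex, and their analysis assumes that the iterates settle inside one piece. For a more general class of convex-submodular problems, Adibi et al. (2022) obtain the factor $\alpha\triangleq1-1/e$ with additive error $\epsilon$ in $O(\epsilon^{-2})$ iterations, and the factor $1/2$ in $O(\epsilon^{-1})$ iterations. Zhang et al. (2024) extend the factor $\alpha$ to matroids. Neither work recovers a convex problem.

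The natural way to recover one is to replace $F$ by a concave function on $[0,1]^V$. Submodular minimization has a tractable convex extension (Lovász, 1983), and useful concave counterparts exist for coverage functions (Ageev & Sviridenko, 2004) and deep submodular functions (Bai et al., 2018). For general $F$, the standard concave extensions are NP-hard to evaluate, while the tractable multilinear extension is not concave (Calinescu et al., 2007; Vondrák, 2007). These facts concern particular extensions. They leave open whether some other concave function is both tractable and accurate to a constant factor.

A related defect of the greedy algorithm is that its value can fall when more candidates are offered. Such non-monotonicity is a known obstacle in budget-feasible mechanism design, where concave relaxations are used to avoid it (Horel et al., 2014).

The closest earlier lower bound is that of Dughmi & Vondrák (2011), who rule out good truthful-in-expectation mechanisms in the value oracle model. Their result excludes relaxations that are the expectation of $F$ under a rounding scheme chosen independently of $F$. To our knowledge, no such bound was known for relaxations that may depend on $F$ arbitrarily.

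### 1.1 Our Approach: Forgetting and Remembering

Our lower bounds use a chain of functions on larger and larger pools. Each link is a function on a pool split into two halves. An algorithm given the whole pool cannot find the split, and an algorithm given one half cannot find the other half. Each half contains somewhat better sets than any that can be found from the whole pool. Concavity forces a relaxation to account for them, and the overestimates accumulate along the chain.

The hidden split is a symmetry-gap construction (Mirrokni et al., 2008), and amplifying it over many levels is an idea of Dughmi & Vondrák (2011). They move between levels using truthfulness, which a relaxation need not satisfy. We instead build one function that imitates two consecutive levels, depending on the input. To do so we combine the split with a sparse hidden set, of the kind used by Goemans et al. (2009).

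The chain works because an algorithm given one half has forgotten the whole pool. This suggests giving the teacher a memory. Zhou & Bilmes (2018) use warm starts to save time, and we use them to enforce convexity. Our tool is the known technique of combining the outputs of an approximation algorithm to meet several linear constraints (Carr & Vempala, 2002; Kakade et al., 2009). We apply it to make the teacher's whole history consistent with exact optimization.

## 2 CONVEX SURROGATES AND MACHINE TEACHING

Unless stated otherwise, algorithms may be randomized and access $F$ by value queries on arbitrary subsets of $V$. In our lower bounds, any preprocessing of $F$ counts toward the query budget. We write $\ell(A)=\sum_{i\in A}\ell_i$ and $y_+=\max\{y,0\}$.

### 2.1 Submodular Maximization

A *concave relaxation* assigns to every $F$ a concave function $R_F:[0,1]^V\to\mathbb R$ with $R_F(\mathbf 1_S)\ge F(S)$ for all $S$. For a pool $B\subseteq V$ with $|B|\ge k$, define

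$$\mathrm{OPT}_F(B)\triangleq\max_{A\subseteq B,\,|A|\le k}F(A),\qquad x_B\triangleq\frac{k}{|B|}\mathbf 1_B .$$

The point $x_B$ is a convex combination of feasible sets, so $R_F(x_B)/\mathrm{OPT}_F(B)$ is a lower bound on the integrality gap.

**Theorem 1 (No tractable concave relaxation).** *For every $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for all large $k$, all $n\ge k^C$, and all algorithms making at most $\exp(k^{\epsilon/3})$ queries.*

*(a) Suppose the algorithm, given $x$, evaluates a concave relaxation $R_F(x)$ to within $\pm F(V)/\log^2k$ with probability at least $2/3$. Then for some $F$ and $B$,*
$$R_F(x_B)\ge k^{1-\epsilon}\,\mathrm{OPT}_F(B)>0.$$

*(b) Suppose the algorithm, given $B$, returns $A\subseteq B$ with $|A|\le k$, and for every $F$ the value $\mathbb E F(A)$ is non-decreasing in $B$. Then for some $F$ and $B$ with $\mathrm{OPT}_F(B)>0$,*
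$$\mathbb E F(A)\le k^{-(1-\epsilon)}\,\mathrm{OPT}_F(B).$$

The proof is given in Appendix 4.4. For $n=\lceil k^C\rceil$, the query budget exceeds every polynomial in $n$.

Both bounds are essentially tight. The linear relaxation $\sum_i x_iF(\{i\})$ has gap at most $k$, and choosing the best single item of $B$ is monotone with ratio $1/k$. By contrast, the greedy algorithm achieves $1-1/e$ (Nemhauser et al., 1978).

The obstruction is not specific to the oracle model. Using the encoding method of Dobzinski & Vondrák (2012), we obtain the following.

**Theorem 2 (Explicit functions).** *There is a constant $c>0$ with the following property. Suppose a concave relaxation can be evaluated to within $\pm F(V)/\log^2n$ in randomized polynomial time, given $x$ and any Boolean circuit computing $F$. If $R_F(x_B)\le n^c\,\mathrm{OPT}_F(B)$ for all large $n$ and all $F,k,B$, then $\mathrm{NP}=\mathrm{RP}$.*

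The proof is given in Appendix 4.5.

### 2.2 A Chain of Indistinguishable Functions

Fix an integer $\sigma\ge1$. For an integer $t\ge9\sigma$, let $\tau=\lceil\sqrt{\sigma t}\rceil$, so that $3\sigma\le\tau<t/2$. Let $Y_t$ be uniform on $[3\tau,2t-\tau]$ and put $\psi_t(s)=\mathbb E\min\{s,Y_t\}$. On the square $[\tau,t]^2$, define

$$H^\circ_t(a,b)\triangleq\psi_t(a+b)+\frac{(|a-b|-\tau)_+^2}{4(t-2\tau)}.$$

Writing $[a]$ for the point of $[\tau,t]$ nearest to $a$, extend this to all $a,b\ge0$ by

$$H_t(a,b)\triangleq H_t^\circ([a],[b])-(\tau-a)_+-(\tau-b)_+ .\tag{2}$$

**Lemma 1.** *The function $H_t$ is symmetric, $H_t(0,0)=0$, and:*

1. *its increments in either argument are non-negative and non-increasing in both arguments;*
2. *$H_t(a,b)=\min\{a,t\}+b$ whenever $b\le\sigma$;*
3. *$H_t(a,b)=\psi_t(a+b)$ whenever $|a-b|\le\max\{\sigma,\tfrac12\sqrt{\sigma(a+b)}\}$.*

The proof is given in Appendix 4.1. Thus $H_t$ saturates at the threshold $t$ along an axis, and at the random threshold $Y_t$ along the diagonal.

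We iterate this replacement. Fix an integer $K\ge9\sigma$, let $t_0=K$, and let $t_{j+1}$ be the integer nearest to a fresh draw of $Y_{t_j}$. Then $9\sigma\le t_j\le2^jK$. Define

$$\varphi_j(s)\triangleq\mathbb E\min\{s,t_j\}.$$

For integer $s$, the function $\min\{s,\cdot\}$ is affine between consecutive integers, and rounding preserves the mean of $Y_t$ on each such interval. Hence $\varphi_{j+1}(s)=\mathbb E\,\psi_{t_j}(s)$.

**Lemma 2.** *For every $\theta\in(0,1)$ there is a constant $C_\theta$ such that $J=\lceil C_\theta\log(K/\sigma)\rceil$ gives $\varphi_J(k)\le C_\theta k^{1-\theta}\sigma^\theta$ for all $k$.*

The proof is given in Appendix 4.2.

Now fix an integer $m\ge K$, let $N=2^Jm$, and assume $n\ge2KN$. Let $\Gamma$ be concave and non-decreasing, with $\Gamma(0)=0$ and $\Gamma$ constant on $[K,\infty)$. For $0\le j\le J$ and $|B|=2^jm$, the function at level $j$ is

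$$F_{j,B}(S)\triangleq\Gamma\big(|S\setminus B|+\varphi_j(|S\cap B|)\big).\tag{3}$$

In particular, $F_{0,B}(S)=\Gamma(|S|)$. For $j<J$ and disjoint $B',B''$ of size $2^jm$, the link between levels $j$ and $j+1$ is

$$F_j^+(S)\triangleq\Gamma\big(|S\setminus(B'\cup B'')|+\mathbb E\,H_{t_j}(|S\cap B'|,|S\cap B''|)\big).\tag{4}$$

By Lemma 1, each of these is a non-decreasing concave function of a monotone submodular function, and is therefore monotone submodular. Each has value $0$ at $\emptyset$ and $\Gamma(K)$ at $V$.

**Lemma 3.** *Consider an algorithm that takes a pool $B$, makes at most $Q$ queries, and outputs a number in $[0,U]$ with expectation $v_F(B)$. Suppose that*

$$v_F(B'\cup B'')\ge\tfrac12v_F(B')+\tfrac12v_F(B'')-\eta U\tag{5}$$

*whenever $F(V)=\Gamma(K)$ and $B',B''$ are disjoint sets of equal size at least $m$. Let $v_j$ be the mean of $v_{F_{j,B}}(B)$ over a uniformly random $B$ of size $2^jm$. Then*

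$$v_J\ge v_0-J\big(\eta+4Qe^{-\sigma/8}\big)U .$$

The proof is given in Appendix 4.3.

### 2.3 The Best Convex Surrogate

A surrogate for Eq. (1) can keep a constant fraction of the objective by treating hardness and diversity separately. The next theorem shows that this is optimal. Let $\Omega=0.5671\ldots$ solve $\Omega=e^{-\Omega}$.

**Theorem 3 (The price of convexity).**

*(a) Let $\emptyset=G_0\subset G_1\subset\dots\subset G_k$ come from one greedy run on $F$ alone. For all non-negative convex losses, the function*
$$\tilde g(w)=\max_{0\le j\le k}\Big[F(G_j)+\max_{|A|=k-j}\sum_{i\in A}L_i(w)\Big]$$
*is convex and satisfies $(1-\Omega)g\le\tilde g\le g$.*

*(b) Let $L_i(w)=(w_i)_+$ for $w\in\mathbb R^V$, and let $n\ge k^C$ for a suitable absolute constant $C$. Suppose an algorithm, given $w$, makes at most $\exp(k^{1/3})$ queries and outputs a number in $[0,g(w)]$. If its expected output $\tilde g(w)$ is convex in $w$ and at least $\rho\,g(w)$ for every $F$ and $w$, then $\rho\le1-\Omega+o(1)$ as $k\to\infty$.*

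The proof is given in Appendix 4.6. Since $1-\Omega<1-1/e$, the non-convexity of the greedy surrogate cannot be repaired without weakening its guarantee.

### 2.4 Convexity from a Warm Start

Theorem 3 concerns a surrogate fixed before training. An optimizer, however, sees the surrogate only at the points it visits. For $\ell\in\mathbb R^V$, define

$$\Phi(\ell)\triangleq\max_{|A|=k}\ \ell(A)+F(A),\qquad\Phi_\alpha(\ell)\triangleq\max_{|A|=k}\ \ell(A)+\alpha F(A).$$

Then $g(w)=\Phi(L(w))$, where $L(w)$ is the vector of losses.

We use the following result of Sviridenko et al. (2017, Theorem 3.1); see also Feldman (2021). For any $\ell\in\mathbb R^V$ and $\xi>0$, a randomized algorithm running in time $\mathrm{poly}(n,1/\xi)$ returns, with high probability, a $k$-set $A$ with

$$\ell(A)+F(A)\ge\Phi_\alpha(\ell)-\xi\max_i\max\{|\ell_i|,F(\{i\})\}.\tag{6}$$

We call this algorithm APPROX. Repeating it and keeping the best set makes its failure probability exponentially small.

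Algorithm 1 answers the $t$-th loss vector $\ell_t$ with an affine function $h_t$. The payoff $P_0$ is the MCL objective. The payoff $P_s$ measures how large the new answer can be without contradicting answer $s$.

**Algorithm 1** Warm-started convex teacher, round $t$

1. **input:** $\ell_t$, and the stored $\ell_s,h_s,v_s$ for $1\le s<t$.
2. Define $P_0(A)=\ell_t(A)+F(A)$ and $P_s(A)=v_s+\ell_t(A)-\ell_s(A)$ for $1\le s<t$.
3. **for** $j=1,\dots,I$:
   - take the distribution $\mu$ on $\{0,\dots,t-1\}$ with $\mu_s\propto\exp\big(-\nu\sum_{j'<j}P_s(A_{j'})\big)$;
   - let $A_j$ be the output of APPROX on $\sum_s\mu_sP_s$.
4. Set $x=\frac1I\sum_j\mathbf 1_{A_j}$, $\ v=\min_s\frac1I\sum_jP_s(A_j)$, and $h(\ell)=v+\langle x,\ell-\ell_t\rangle$.
5. Let $h_t$ be whichever of $h,h_1,\dots,h_{t-1}$ is largest at $\ell_t$.
6. **output:** the value $v_t=h_t(\ell_t)$ and the sample weights $x_t=\nabla h_t$.

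**Theorem 4 (Convexity from a warm start).** *Let $\ell_1,\dots,\ell_T$ be chosen adaptively, with $k\|\ell_t\|_\infty+F(V)\le M$, and let $0<\delta\le M$. For suitable parameters, Algorithm 1 runs in time $\mathrm{poly}(n,T,M/\delta,\log(1/p))$, and the following holds with probability at least $1-p$. There is a function $\tilde\Phi$ such that:*

1. *$\tilde\Phi$ is a maximum of finitely many affine functions with gradients in $\{x\in[0,1]^V:\sum_ix_i=k\}$;*
2. *$\Phi_\alpha-\delta\le\tilde\Phi\le\Phi$ on all of $\mathbb R^V$;*
3. *$v_t=\tilde\Phi(\ell_t)$ and $x_t\in\partial\tilde\Phi(\ell_t)$ for every $t$.*

The proof is given in Appendix 4.7. The coefficient $\alpha$ cannot be increased, even for the single query $\ell_1=0$ (Nemhauser & Wolsey, 1978).

### 2.5 Rates of Convergence

Item 3 of Theorem 4 is exact. Consider any deterministic method that minimizes $\Psi(L(w))$ for every $\Psi$ of the form in item 1, using values and arbitrary subgradients of $\Psi$. Its run with Algorithm 1 is a valid run for $\Psi=\tilde\Phi$. Its guarantee therefore transfers with no additional evaluations of the losses.

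We apply this to acceleration. A *pass* evaluates all losses and their gradients at one point.

**Corollary 1.** *Let $W$ be a compact convex set of diameter $D$ with an efficient projection, and let each $L_i$ be convex with $\Lambda$-Lipschitz gradient. With high probability, $O(1+D\sqrt{k\Lambda/\epsilon})$ passes suffice to find $\hat w\in W$ with*

$$\max_{|A|=k}\Big[\sum_{i\in A}L_i(\hat w)+\Big(1-\frac1e\Big)F(A)\Big]\le\min_{w\in W}g(w)+\epsilon.\tag{7}$$

*If each $L_i$ is also $\beta$-strongly convex, then $O\big(\sqrt{\Lambda/\beta}\,\log(2+k\Lambda D^2/\epsilon)\big)$ passes suffice. The remaining work is polynomial in the number of passes, $n$, the dimension, $D$, $\Lambda$, $1/\epsilon$, $F(V)$, and a bound on the losses and gradients over $W$.*

The proof is given in Appendix 4.8. Eq. (7) implies $\alpha g(\hat w)\le\min g+\epsilon$, the guarantee for which Adibi et al. (2022) use $O(\epsilon^{-2})$ iterations. The factors $\epsilon^{-1/2}$ and $\sqrt{\Lambda/\beta}$ match the classical lower bounds for smooth minimization in high dimension (Nesterov, 2004), which is the case of identical losses and $F=0$.

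## 3 DISCUSSION

Our lower bounds are worst-case statements, and structured diversity functions can still have good concave relaxations. Theorem 1 is essentially tight in $k$. In terms of $n$, it gives a gap $n^c$ for a small constant $c$, while the approximation of Goemans et al. (2009) gives gap $O(\sqrt n\log n)$. The correct exponent remains open.

Corollary 1 saves passes over the data at the price of more queries to $F$, and we make no claim about its practical speed. It also uses the additive form of Eq. (1), so it does not cover every convex-submodular objective.

## 4 APPENDIX

### 4.1 Proof of Lemma 1

*Proof.* Drop the subscript $t$ and let $u=t-2\tau>0$. On $[3\tau,2t-\tau]$,

$$\psi(s)=s-\frac{(s-3\tau)^2}{4u}=t+\tau-\frac{(2t-\tau-s)^2}{4u}.$$

To the left of this interval $\psi(s)=s$, and to the right $\psi(s)=t+\tau$. Substitution gives

$$H^\circ(a,\tau)=a+\tau,\qquad H^\circ(a,t)=t+\tau\qquad(\tau\le a\le t).\tag{8}$$

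Symmetry is clear from the definition.

*Item 1.* The function $H^\circ$ is continuously differentiable and piecewise quadratic. On each piece,

$$\partial_{aa}H^\circ=\psi''(a+b)+\frac{\mathbf 1\{|a-b|>\tau\}}{2u},\qquad\partial_{ab}H^\circ=\psi''(a+b)-\frac{\mathbf 1\{|a-b|>\tau\}}{2u}.$$

Inside the square, $|a-b|>\tau$ implies $3\tau<a+b<2t-\tau$, where $\psi''=-1/(2u)$. Both derivatives are therefore non-positive. By Eq. (8), $\partial_aH^\circ$ equals $1$ at $b=\tau$ and $0$ at $b=t$, so it lies in $[0,1]$.

The derivative $\partial_aH$ equals $1$ for $a<\tau$, equals $\partial_aH^\circ(a,[b])$ for $\tau<a<t$, and equals $0$ for $a>t$. It is thus non-negative and non-increasing in both arguments.

*Item 2.* By Eqs. (2) and (8), $H(a,b)=\min\{a,t\}+b$ for every $b\le\tau$. This includes $b\le\sigma$ and gives $H(0,0)=0$.

*Item 3.* Assume $a\ge b$ and let $s=a+b$. If $s>4t$, the hypothesis gives $a-b\le s/2$. Then $b>t$, and both sides equal $t+\tau$. If $s\le4t$, the hypothesis gives $a-b\le\tau$, and there are three cases.

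- If $b<\tau$, then $a<2\tau$ and both sides equal $s$.
- If $a>t$, then $b>t-\tau>\tau$ and both sides equal $t+\tau$.
- Otherwise $(a,b)$ lies in the square and the quadratic correction vanishes. □

### 4.2 Proof of Lemma 2

*Proof.* With $Z$ uniform on $[0,1]$, we can write $Y_t=3\tau+(2t-4\tau)Z$. Hence $t_{j+1}\le2Zt_j+5\sqrt{\sigma t_j}$. Subadditivity of $y\mapsto y^\theta$ gives

$$\mathbb E[t_{j+1}^\theta\mid t_j]\le\frac{2^\theta}{1+\theta}\,t_j^\theta+5(\sigma t_j)^{\theta/2}.$$

We have $2^\theta<1+\theta$, and $5(\sigma t)^{\theta/2}\le\xi t^\theta+7\sigma^\theta/\xi$ for every $\xi>0$. So there are $\rho<1$ and $C$, depending only on $\theta$, with

$$\mathbb E\,t_{j+1}^\theta\le\rho\,\mathbb E\,t_j^\theta+C\sigma^\theta.$$

It follows that $\mathbb E\,t_J^\theta\le\rho^JK^\theta+C\sigma^\theta/(1-\rho)$, which is at most $C_\theta\sigma^\theta$ for large enough $C_\theta$. Finally, $\min\{k,t\}\le k^{1-\theta}t^\theta$. □

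### 4.3 Proof of Lemma 3

*Proof.* Let $p=2e^{-\sigma/8}$. Fix $j<J$ and draw disjoint $B',B''$ of size $2^jm$ uniformly at random. Put $B=B'\cup B''$. For a query $S$, write $a=|S\cap B'|$, $b=|S\cap B''|$ and $c=|S\setminus B|$.

*The view from $B$.* Condition on $B$ and on the algorithm's random bits, and run the algorithm on input $B$ with oracle $F_{j+1,B}$. Its queries are independent of the split.

By Hoeffding's inequality for sampling without replacement, each query has $|a-b|>\frac12\sqrt{\sigma(a+b)}$ with probability at most $p$. Otherwise item 3 of Lemma 1 gives $F_j^+(S)=F_{j+1,B}(S)$. The run with oracle $F_j^+$ is therefore identical with probability at least $1-Qp$, so

$$v_{j+1}\ge\mathbb E\,v_{F_j^+}(B)-QpU.\tag{9}$$

*The view from $B'$.* Condition instead on $B'$ and the random bits, and run the algorithm on input $B'$ with oracle $F_{j,B'}$. Its queries are independent of $B''$.

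For a query $S$, let $S_0$ consist of the first $2K$ elements of $S\setminus B'$ in a fixed order, or all of them if there are fewer. The set $B''$ has density at most $N/n$ in $V\setminus B'$. Hence

$$\Pr\big[|S_0\cap B''|>\sigma\big]\le\binom{2K}{\sigma}\Big(\frac Nn\Big)^\sigma\le\frac1{\sigma!}\le p.$$

Outside this event, either $b\le\sigma$ or $c\ge2K-\sigma\ge K$. In the first case, item 2 of Lemma 1 gives $F_j^+(S)=F_{j,B'}(S)$. In the second, both values equal $\Gamma(K)$. Therefore

$$\mathbb E\,v_{F_j^+}(B')\ge v_j-QpU,\tag{10}$$

and the same holds for $B''$ by symmetry.

Eqs. (5), (9) and (10) give $v_{j+1}\ge v_j-(\eta+2Qp)U$. Summing over $j$ completes the proof. □

### 4.4 Proof of Theorem 1

*Proof.* Take $K=m=k$, $\Gamma(s)=\min\{s,k\}$, $\sigma=\lceil k^{\epsilon/2}\rceil$ and $\theta=1-\epsilon/4$. Lemma 2 gives $J=O(\log k)$, so $2KN\le k^C$ for a suitable $C$. It also gives

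$$\mathrm{OPT}_{F_{J,B}}(B)=\varphi_J(k)=O(k^{3\epsilon/4}).\tag{11}$$

At level $0$, the pool has size $k$ and value $k$.

(a) For functions with $F(V)=k$, let $\bar R_F=\min\{R_F,k\}$. This function is concave. It is non-negative on the cube because it is non-negative at the vertices.

On input $B$, take the median of $O(\log k)$ evaluations at $x_B$ and clip it to $[0,k]$. The expected output is within $2k/\log^2k$ of $\bar R_F(x_B)$. Since $x_{B'\cup B''}=\frac12(x_{B'}+x_{B''})$, Eq. (5) holds with $U=k$ and $\eta=4/\log^2k$.

At level $0$ we have $x_B=\mathbf 1_B$, so $v_0=(1-o(1))k$. Lemma 3 gives $v_J=(1-o(1))k$. Some $B$ therefore has $R_{F_{J,B}}(x_B)\ge k/2$, and Eq. (11) proves the claim.

(b) Output $F(A)$, at the cost of one more query. Monotonicity gives Eq. (5) with $U=k$ and $\eta=0$. By Lemma 3 and Eq. (11),
$$v_0\le v_J+o(1)=O(k^{3\epsilon/4}).$$
On some level-$0$ pool, whose optimum is $k$, the expected value is therefore at most $k^\epsilon$. □

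### 4.5 Proof of Theorem 2

*Proof.* We use three known results.

- If satisfiability of formulas with at most one solution can be decided in randomized polynomial time with bounded error, then NP = RP (Valiant & Vazirani, 1986).
- Given at most $M$ points in $\mathbb F_N^2$, all polynomials of degree less than $r$ that pass through more than $\sqrt{rM}$ of them can be listed in time $\mathrm{poly}(M,N,r)$ (Guruswami & Sudan, 1999).
- For all $r$ and $\xi$, there is a binary code for $r$-bit messages whose length is a power of two bounded by $\mathrm{poly}(r/\xi)$. It can be encoded, and list-decoded from agreement $\frac12+\xi$, in time $\mathrm{poly}(r/\xi)$ (Reed–Solomon concatenated with Hadamard; Sudan et al., 2001).

*Parameters.* Let $\chi$ be a formula with at most one solution, padded so that its size and number of variables are at most a large power of two $r$. Represent assignments by $r$-bit strings, with unused bits required to be zero.

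Take $\sigma=r^{C_0}$, $k=K=m=r\sigma$, $\Gamma(s)=\min\{s,k\}$, $\theta=1/2$ and $n=2N^2$. Then $J=O(\log r)$ and $N/\sigma=\mathrm{poly}(r)$, with constants independent of $C_0$. Choose the integer $C_0\ge3$ so that the binary code with $\xi=\sigma/N$ has length at most $k$. Then choose $c$ so that $n^c\le r^{1/4}$.

*A detectable difference.* With $\bar R_F=\min\{R_F,k\}$ and uniformly random pools, define

$$v_j=\mathbb E\,\bar R_{F_{j,B}}(x_B),\qquad u_j=\mathbb E\,\bar R_{F_j^+}(x_{B'}),\qquad u_j'=\mathbb E\,\bar R_{F_j^+}(x_{B'\cup B''}).$$

We have $v_0=k$. Lemma 2 and the assumed gap give $v_J=O(kr^{-1/4})\le k/2$. Concavity and symmetry give $u_j'\ge u_j$. Hence one of the $2J$ differences $v_j-u_j$ and $u_j'-v_{j+1}$ is at least $k/(4J)$.

For each difference, we sample a circuit together with its known pool, which is $B'$ or $B'\cup B''$ respectively. If $\chi$ is satisfiable, the circuit computes $F_j^+$ for uniformly random $B',B''$. Otherwise it computes the *default* function, which is $F_{j,B'}$ or $F_{j+1,B'\cup B''}$ respectively.

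Sampling estimates the mean of $\bar R$ at the known pool to within $o(k/J)$, both for these circuits and for the default functions. If $\chi$ is unsatisfiable, all $2J$ differences vanish, because $R_F$ depends only on the function computed. If it is satisfiable, one difference is at least $k/(4J)$. This decides $\chi$.

*The circuits.* Permute $V$ at random, and let each string $z\in\{0,1\}^r$ specify a hidden set as described below. For a fixed $z$, the pair $(B',B'')$ is uniformly distributed.

On input $S$, the circuit computes a list containing every $z$ for which $F_j^+(S)$ differs from the default value. If a listed string satisfies $\chi$, it evaluates $F_j^+(S)$ for that string. Otherwise it returns the default value. Both values are rational and computable in polynomial time, since the law of $t_j$ can be tabulated on $\{1,\dots,N\}$. It remains to construct the lists.

1. *The known pool is $B'$.* Identify part of $V\setminus B'$ with $X\times\mathbb F_N$, where $X\subseteq\mathbb F_N$ and $|X|=|B'|$. Let $B''$ be the graph over $X$ of the polynomial with coefficients $z$. By Appendix 4.3, the two values can differ only if $S_0$ contains more than $\sigma$ points of this graph. Since $|S_0|\le2r\sigma$ and $\sigma>\sqrt{2r^2\sigma}$, all such $z$ can be listed.

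2. *The known pool is $B=B'\cup B''$.* Divide $B$ into ordered pairs, and repeat the codeword of $z$ so that each pair receives one bit. That bit chooses which member belongs to $B'$. By Lemma 1, the two values can differ only if $|a-b|>\sigma$.

   For each code position, average the difference of the two indicators of membership in $S$ over the pairs assigned to that position. This gives a vector $y$ with entries in $[-1,1]$. When $|a-b|>\sigma$, its normalized correlation with the $\pm1$ codeword exceeds $2\xi$ in absolute value. Now $y$ is the mean of $\mathrm{sign}(y-\gamma\mathbf 1)$ over $\gamma$ uniform in $[-1,1]$. One of these polynomially many sign vectors, or its negative, therefore has agreement at least $\frac12+\xi$ with the codeword. Decoding all of them gives the list. □

### 4.6 Proof of Theorem 3

*Proof.* (a) Convexity is immediate. The union of $G_j$ with any $(k-j)$-set can be padded to a $k$-set, so $\tilde g\le g$.

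Let $F^*$ and $L^*$ be the largest diversity and the largest total loss of a $k$-set, so that $g\le F^*+L^*$. The greedy bound of Nemhauser et al. (1978) gives, for every $j$,

$$\tilde g\ge\big(1-(1-1/k)^j\big)F^*+(1-j/k)L^*.$$

Average this over $j\sim\mathrm{Binomial}(k,\Omega)$. Since $\mathbb E(1-1/k)^j=(1-\Omega/k)^k\le e^{-\Omega}=\Omega$, we obtain $\tilde g\ge(1-\Omega)(F^*+L^*)$.

(b) The convex function $\tilde g\le g$ is bounded above along every ray in direction $-e_i$. It is therefore non-decreasing in each coordinate. So $v_F(B)=\tilde g(\Omega\mathbf 1_B)$ satisfies Eq. (5) with $\eta=0$.

Let $q=1-1/k$ and take

$$\sigma=\lceil\sqrt k\rceil,\quad K=k^2,\quad m=k^3,\quad\theta=\tfrac12,\quad\Gamma(s)=k\big(1-q^{\min\{s,K\}}\big).$$

Then $2KN\le k^C$ for a suitable $C$, and $\varphi_J(k)=O(k^{3/4})$. Lemma 3 with $U=2k$ gives $v_J\ge v_0-o(1)$.

*Upper bound on $v_J$.* The function $\Gamma$ is $2$-Lipschitz, and $\Gamma(yk)\le k(1-e^{-y})+O(1)$ for $y\in[0,1]$. At level $J$, a $k$-set with $yk$ elements outside $B$ therefore has objective value at most

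$$k\big[\Omega(1-y)+1-e^{-y}\big]+o(k).$$

The bracket is largest at $y=\Omega$, where it equals $1-\Omega^2$. Hence $v_J\le(1-\Omega^2+o(1))k$.

*Lower bound on $v_0$.* Fix $B$ of size $m$, and let $O$ be a uniformly random $k$-subset of $B$. We plant $O$ in the manner of Nemhauser & Wolsey (1978). With $a=|S\cap O|$ and $b=|S\setminus O|$, define

$$f(a)=q^{\min\{a,\sigma\}}\Big(1-\frac{(a-\sigma)_+}{k}\Big),\qquad F_O(S)=\min\big\{\Gamma(K),\ k(1-q^bf(a))\big\}.$$

Before truncation, an element outside $O$ has marginal gain $q^bf(a)$, and an element of $O$ has marginal gain $q^{b+\min\{a,\sigma\}}$. Both are non-negative and non-increasing in $a$ and $b$, so $F_O$ is monotone submodular. Also $F_O(O)=(1-o(1))k$, so
$$v_{F_O}(B)\ge\rho(1+\Omega-o(1))k.$$

We have $F_O(S)=\Gamma(|S|)$ when $a\le\sigma$. The same holds when $|S|\ge K$, because $f(a)\le q^a$. For a fixed $S$ with $|S|<K$,
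$$\Pr[a>\sigma]\le\frac{(Kk/m)^\sigma}{\sigma!}=\frac1{\sigma!}.$$
A union bound over the queries, as in Appendix 4.3, gives $v_0\ge\rho(1+\Omega-o(1))k-o(1)$.

Combining the two bounds yields $\rho\le(1-\Omega^2)/(1+\Omega)+o(1)=1-\Omega+o(1)$. □

### 4.7 Proof of Theorem 4

*Proof.* Let $\delta'=\delta/(2T)$. We show by induction that after round $t$, for all $r,s\le t$,

$$h_s\le\Phi,\qquad h_r(\ell_s)\le v_s,\qquad v_s\ge\Phi_\alpha(\ell_s)-2s\delta'.\tag{12}$$

Assume this holds before round $t$. Then $|v_s|\le2M$, so all payoffs lie in $[-4M,4M]$.

The function $\sum_s\mu_sP_s$ is the sum of $\mu_0F$, the modular function $\ell_t-\sum_{s\ge1}\mu_s\ell_s$, and a constant. Since $\mu_0\ge0$, Eq. (6) applies to it. We run APPROX with additive error $\delta'$ and failure probability $p/(TI)$, and work on the event that every call succeeds.

Let $O$ attain $\Phi_\alpha(\ell_t)$. For $1\le s<t$, Eq. (12) gives $v_s\ge\ell_s(O)+\alpha F(O)-2(t-1)\delta'$. Hence
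$$P_s(O)\ge\Phi_\alpha(\ell_t)-2(t-1)\delta'.$$
Every set returned by APPROX therefore satisfies

$$\sum_s\mu_sP_s(A_j)\ge\mu_0\big(\ell_t(O)+\alpha F(O)\big)+\sum_{s\ge1}\mu_sP_s(O)-\delta'\ge\Phi_\alpha(\ell_t)-(2t-1)\delta'.$$

For $I=O\big((M/\delta')^2\log(T+1)\big)$ and a suitable rate $\nu$, exponential weights has average regret at most $\delta'$ (Freund & Schapire, 1997). That is, the average over $j$ of the left side is at most $v+\delta'$. It follows that $v\ge\Phi_\alpha(\ell_t)-2t\delta'$.

By the definition of $v$,

$$h(\ell)\le\frac1I\sum_j\big[\ell(A_j)+F(A_j)\big]\le\Phi(\ell),\qquad h(\ell_s)=v-\langle x,\ell_t-\ell_s\rangle\le v_s .$$

Every candidate in line 5 thus lies below $\Phi$ and is at most $v_s$ at each earlier $\ell_s$. Choosing the largest at $\ell_t$ ensures that $v_t\ge v$ and that $h_s(\ell_t)\le v_t$ for all $s\le t$. This proves Eq. (12).

Finally, set
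$$\tilde\Phi=\max\{\Phi_\alpha-\delta,\ h_1,\dots,h_T\}.$$
Items 1 and 2 are immediate. By Eq. (12), $h_t$ attains this maximum at $\ell_t$, which gives item 3. □

### 4.8 Proof of Corollary 1

*Proof.* We use a standard accelerated scheme (Nesterov, 2004, Section 2.3; Tseng, 2008), and include its analysis to account for inexact steps.

Start from $w_0=z_0\in W$. At step $t$, let $\gamma_t=2/(t+1)$ and $y_t=(1-\gamma_t)w_{t-1}+\gamma_tz_{t-1}$. One pass gives the linearization $\bar L_t$ of the loss vector at $y_t$. Compute a point $z_t$ that minimizes

$$E_t(z)=\tilde\Phi(\bar L_t(z))+\frac{k\Lambda\gamma_t}{2}\|z-z_{t-1}\|^2$$

over $W$ to within $\zeta$, and set $w_t=(1-\gamma_t)w_{t-1}+\gamma_tz_t$.

To compute $z_t$, run a fixed polynomial number of projected subgradient steps, with Algorithm 1 answering all queries to $\tilde\Phi$. These steps need no further passes. The teacher keeps its memory throughout, including across the restarts below. By Theorem 4, the whole run is valid for a single function $\tilde\Phi$, which we now fix.

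Let $\tilde g=\tilde\Phi\circ L$, let $u$ minimize $\tilde g$ over $W$, and put $\Delta_t=\tilde g(w_t)-\tilde g(u)$. Smoothness and convexity give, in every coordinate,

$$L(w_t)\le(1-\gamma_t)L(w_{t-1})+\gamma_t\bar L_t(z_t)+\frac{\Lambda\gamma_t^2}{2}\|z_t-z_{t-1}\|^2\,\mathbf 1 .$$

The function $\tilde\Phi$ is convex and non-decreasing, and $\tilde\Phi(\ell+c\mathbf 1)=\tilde\Phi(\ell)+kc$. Hence
$$\tilde g(w_t)\le(1-\gamma_t)\tilde g(w_{t-1})+\gamma_tE_t(z_t).$$

By strong convexity of $E_t$, the point $z_t$ is within $\sqrt{2\zeta/(k\Lambda\gamma_t)}$ of its exact minimizer. With $\zeta'=\zeta+D\sqrt{2k\Lambda\zeta}$, this gives

$$E_t(z_t)\le E_t(u)-\frac{k\Lambda\gamma_t}{2}\|u-z_t\|^2+\zeta'.$$

Since $\bar L_t(u)\le L(u)$, we obtain

$$\Delta_t\le(1-\gamma_t)\Delta_{t-1}+\frac{k\Lambda\gamma_t^2}{2}\big(\|u-z_{t-1}\|^2-\|u-z_t\|^2\big)+\gamma_t\zeta'.$$

Divide by $\gamma_t^2$ and sum, using $\gamma_1=1$, $\Delta_t\ge0$ and $(1-\gamma_t)/\gamma_t^2\le1/\gamma_{t-1}^2$. After $t$ passes,

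$$\Delta_t\le\frac{2k\Lambda\|u-w_0\|^2}{(t+1)^2}+2\zeta'.\tag{13}$$

If the losses are $\beta$-strongly convex, item 1 of Theorem 4 makes $\tilde g$ a maximum of $k\beta$-strongly convex functions. Then $\|u-w_0\|^2\le2\Delta_0/(k\beta)$, so $\lceil\sqrt{8\Lambda/\beta}\rceil$ passes give $\Delta_t\le\Delta_0/2+2\zeta'$. By Eq. (13), the first such run leaves a gap of at most $k\Lambda D^2+2\zeta'$. After $r$ further runs, each restarted from the last output, the gap is at most $2^{-r}k\Lambda D^2+4\zeta'$.

Take $\zeta'\le\epsilon/16$ and $\delta\le\epsilon/2$. In both cases, the stated number of passes gives $\tilde g(\hat w)\le\tilde g(u)+\epsilon/2$. Item 2 of Theorem 4 then yields

$$\Phi_\alpha(L(\hat w))\le\tilde g(\hat w)+\delta\le\min_W\tilde g+\epsilon\le\min_Wg+\epsilon,$$

which is Eq. (7). □
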